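\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LD}{\mathcal{L}_{DSM}}
\newcommand{\LE}{\mathcal{L}_{ESM}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\dv}{div}

\title{A Condition of Order $\sqrt d$ Nats Can Saturate the\\ Score Norm Bias of Denoising Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the condition of a diffusion model is trained, denoising score matching rewards a large score norm \cite{xu}. We determine how large this reward can be. At one noise level in dimension $d$, the worst case over all data distributions and all conditions carrying $R$ nats is $d\,\erf(R/(2\sqrt d))+O(\sqrt d)$, on a scale whose maximum is $d$. Thus one bit can create a bias of order $\sqrt d$, although it creates only $O(1)$ for log-concave data, and a vanishing number of bits per coordinate can create almost the maximal bias. The formula extends to every unimodal noise schedule, and a random labeling of random points attains it. We also show that the same function is the leading term for the explicit score matching error that can go unpenalized when the data distribution is optimized.
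\end{abstract}

\section{Introduction}

A diffusion model \cite{ho} is trained on noisy data $x_t=x+\sigma_t z$, where $x\in\mathbb R^d$ and $z\sim\mathcal N(0,I)$. Its network $s_\theta$ may also receive a condition $c$, produced from $x$ by a deterministic or random encoder. We treat $\sigma_t>0$ as random and call its law the schedule. The pair $(x,c)$, the level $\sigma_t$ and the noise $z$ are independent. We write $q$ for densities of $x_t$ at the given level, and $\nabla$ for $\nabla_{x_t}$.

The explicit score matching (ESM) loss, the denoising score matching (DSM) loss and the score norm are
\begin{align}
\LE(\theta,c)&=\E\big[\sigma_t^2\|s_\theta(x_t,t,c)-\nabla\log q(x_t|c)\|^2\big],\\
\LD(\theta,c)&=\E\big[\sigma_t^2\|s_\theta(x_t,t,c)-\nabla\log q(x_t|x)\|^2\big],\\
C_2(c)&=\E\big[\sigma_t^2\|\nabla\log q(x_t|c)\|^2\big].
\end{align}
The expectations include $c$, so these are functions of the encoder. The factor $\sigma_t^2$ is the usual noise prediction scaling. Any further integrable weight can be absorbed into the schedule, up to a constant factor. When there is no condition and the law $p$ of $x$ is the variable, we write $\LE(p)$, $\LD(p)$ and $C_2(p)$.

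\begin{theorem}[\cite{vincent,xu}]\label{thm:known}
In both settings, the two losses differ by the score norm, i.e.,
\begin{equation}
\LD=\LE-C_2+d.
\end{equation}
\end{theorem}

Xu \cite{xu} points out that $C_2$ varies with $c$ and with $p$, so that methods which optimize these inputs are pushed towards a higher score norm. That observation gives the direction of the bias and leaves its size open. One might hope for a stronger conclusion: a condition with few bits per coordinate should cause little bias per coordinate. For log-concave data this follows from an inequality of Barnes and \"Ozg\"ur \cite{barnes}.

In this paper, we show that this hope fails in general, and we find the best guarantee that does hold, up to an additive $O(\sqrt d)$. We then turn to the data distribution, and close with the consequences and the earlier work. Logarithms are natural. Every constant hidden in $O(\cdot)$ is absolute: it does not depend on the dimension, the rate, the schedule or the data.

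\section{The Largest Bias of a Condition is the Probability of a Shell}

We measure the bias against a constant condition $\varnothing$. Since the unconditional score is the conditional expectation of the conditional score given $(x_t,\sigma_t)$,
\begin{equation}\label{eq:B}
B(c):=C_2(c)-C_2(\varnothing)=\E\big[\sigma_t^2\|\nabla\log q(x_t|c)-\nabla\log q(x_t)\|^2\big]\in[0,d].
\end{equation}
Let $B^*(R)$ be the supremum of $B(c)$ over all laws of $(x,c)$ with mutual information $I(x;c)\le R$. We impose no condition on support, moments or smoothness. Define
\begin{equation}
Q(R)=\sup_{r>0}\ \Prob\big(r<\|x_t-x\|\le re^{R/d}\big).
\end{equation}
This is the largest probability that the noise lands between two balls centered at the origin whose volumes have ratio $e^R$. We call the schedule unimodal if $\log\sigma_t$ has a unimodal law. Examples are a single level, a log-uniform schedule and a log-normal schedule \cite{karras}.

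\begin{theorem}\label{thm:main}
For every $d\ge1$, every $R\ge0$ and every unimodal schedule,
\begin{equation}
B^*(R)=d\,Q(R)+O(\sqrt d).
\end{equation}
The lower bound holds for every schedule. It is attained with $x$ uniform on a finite set and $c$ a function of $x$ that splits the set into $\lfloor e^R\rfloor$ equal parts.
\end{theorem}

The example consists of random points with $K$ random labels. Noise below a critical radius leaves the source point identifiable, and the score norm is close to $d$. Noise above that radius makes the density look flat, and the score norm is small compared with $d$. Revealing the label thins the points by a factor $K$, which multiplies the critical radius by $K^{1/d}$. The upper bound says that no other data or encoder does better.

In high dimension, $\log\|z\|$ fluctuates by only about $1/\sqrt{2d}$. A very thin shell can therefore capture most of the noise.

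\begin{corollary}\label{cor:erf}
If $\log\sigma_t$ is normal with variance $\gamma^2\ge0$, then
\begin{equation}
B^*(R)=d\,\erf\left(\frac{R}{2\sqrt{d+2\gamma^2d^2}}\right)+O(\sqrt d).
\end{equation}
In particular, at a single noise level every condition satisfies
\begin{equation}\label{eq:linear}
B(c)\le\sqrt{d/\pi}\;I(x;c)+O(\sqrt d).
\end{equation}
At a single level, for each fixed $K\ge2$, there are data and a $K$-valued condition with $B(c)\ge(1-o(1))\sqrt{d/\pi}\,\log K$ as $d\to\infty$.
\end{corollary}

So at a single level the worst bias of one bit is $\Theta(\sqrt d)$. As $d\to\infty$, we have $B^*(R)=o(d)$ exactly when $R=o(\sqrt d)$, and $B^*(R)=(1-o(1))d$ exactly when $R/\sqrt d\to\infty$.

Theorem~\ref{thm:main} also determines how much of the equivalence between the two losses survives.

\begin{corollary}\label{cor:regret}
Fix a unimodal schedule. Suppose two models of the same data satisfy $\LD(\theta,c)\le\LD(\theta',c')<\infty$ and $I(x;c)\le R$. Then
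\begin{equation}
\LE(\theta,c)\le\LE(\theta',c')+d\,Q(R)+O(\sqrt d).
\end{equation}
Conversely, there are data and two such models with $\LE(\theta',c')=0$ and $\LE(\theta,c)\ge d\,Q(R)-O(\sqrt d)$.
\end{corollary}

\section{The Same Function Governs Optimization of the Data Distribution}

Now let $s_\theta$ be the exact noisy score of a pre-training distribution $\mu$, and let the input distribution $p$ vary. The ESM loss vanishes at $p=\mu$. We ask how large it can be at a nearby $p$ that DSM rates at least as well as $\mu$.

\begin{theorem}\label{thm:data}
Fix a single noise level and $R\ge0$. For all $\mu$ and $p$ on $\mathbb R^d$ with $\KL(p\|\mu)\le R$,
\begin{equation}\label{eq:dataup}
\LE(p)\le d\,\erf\Big(\frac{R}{2\sqrt d}\Big)+O\big(\sqrt{d(R+1)}+R\big).
\end{equation}
Conversely, there are $\mu$ and $p$ with $\KL(p\|\mu)\le R$ such that
\begin{equation}\label{eq:datalow}
\LD(p)\le\LD(\mu)\qquad\text{and}\qquad \LE(p)\ge d\,\erf\Big(\frac{R}{2\sqrt d}\Big)-O(\sqrt d).
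\end{equation}
\end{theorem}

The bounds agree up to a factor $1+o(1)$ whenever $R\to\infty$ and $R=o(d)$. In the example, the gain in score norm cancels the entire ESM error.

The left side of \eqref{eq:dataup} is $\sigma_t^2$ times the relative Fisher information of the two noisy distributions. Hence \eqref{eq:dataup} is also a bound on Fisher information after Gaussian smoothing by relative entropy before smoothing, for an arbitrary reference measure.

\section{Discussion: Consequences and Earlier Work}

\textbf{Learned Conditions}: The methods surveyed in \cite{xu} include auto-regressive generation \cite{mar} and compression with a quantized condition \cite{perco}. For a code of $b$ bits, Corollary~\ref{cor:regret} applies with $R=b\log2$, and the code length alone supports no better guarantee. The width of the schedule matters. A fixed log-normal schedule allows a bias of about $1/(\gamma\sqrt{2\pi})$ per nat when $\sqrt d\ll R\ll d$. A single level allows about $\sqrt{d/\pi}$ per nat when $1\ll R\ll\sqrt d$.

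\textbf{Optimized Inputs}: Theorem~\ref{thm:data} concerns the objective $\LD(p)$ that \cite{xu} associates with DreamFusion \cite{poole}. The update used in practice drops the Jacobian of the network, and we do not analyze that update.

\textbf{Earlier Upper Bounds}: The closest inequality we know is that of Barnes and \"Ozg\"ur \cite{barnes}. For a regular family whose score is sub-Gaussian with parameter $N$, they bound the Fisher information of a message by $2N^2$ times its mutual information with the sample. Applied to the posterior of $x$ given $x_t$, this gives $B(c)\le2I(x;c)$ for log-concave data. Corollary~\ref{cor:erf} shows that for general data the factor $2$ must become $\sqrt{d/\pi}$.

The I-MMSE identity \cite{gsv} shows that the single-level bias integrates over $\log\sigma_t$ to at most $I(x;c)$. Raju and Zhang \cite{raju} use this identity to study the floor of the DSM loss. Together with $B\le d$, it already gives the leading term of our upper bound for a fixed schedule with a smooth density. It does not control a single level, and it does not supply the matching example.

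By \eqref{eq:B}, the bias is also the mean squared guidance vector. Sahu, Banerjee and Wu \cite{sahu} control guidance errors by a conditional KL divergence for bounded data and smooth classifiers. Their rate is nearly optimal as that divergence tends to zero. Our results concern the dependence on dimension and rate for unrestricted data.

\textbf{Origin of the Example}: Random point sets in Gaussian noise are classical in coding theory \cite{poltyrev,anantharam}. Their decoding transition has a Gaussian profile of width about $\sqrt d$ nats \cite{ingber}. Xun and Price \cite{xun} use random codebooks and a window on this scale to prove query lower bounds for diffusion sampling. We borrow the ensemble from this literature. Our contribution is to compute its score norm gain and to prove that this gain is extremal among all data distributions and conditions.

\textbf{Limitations}: These are worst-case results. The extremal point sets are very large and widely spread, and we make no claim that natural images behave like them. For one bit we determine the order of the bias but not its leading constant. For schedules that are not unimodal we do not determine $B^*$.

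\appendix
\section{Proof of Main Results}

We abbreviate $\sigma=\sigma_t$. The symbol $\|\cdot\|_{k}$ denotes the $L^k$ norm of a random variable, and $\Phi$ is the standard normal distribution function.

\subsection{The Noise Radius and Likelihood Ratios}

Put
\[
a=\log(\sigma\|z\|),\qquad D=d-\|z\|^2,\qquad \zeta=\sqrt d\,\log(\|z\|/\sqrt d).
\]
We have $\|D\|_2=\sqrt{2d}$ and $\|D\|_4=O(\sqrt d)$. Let $\omega$ be the density of $a$. Then $Q(R)$ is the largest integral of $\omega$ over an interval of length $R/d$.

\begin{lemma}\label{lem:radius}
\begin{enumerate}
\item[(i)] The density $\omega$ is positive, has a bounded continuous derivative, and satisfies $\omega\le\sqrt{d/\pi}$ and $\omega'(a)/\omega(a)=\E[D|a]$. It is unimodal if the schedule is.
\item[(ii)] For $b\ge1$, $\Prob(|\zeta|\ge b)\le2e^{-b/3}$.
\item[(iii)] The distribution functions of $-D/\sqrt{2d}$ and of $\sqrt2\,\zeta$ are uniformly within $O(d^{-1/2})$ of $\Phi$.
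\end{enumerate}
\end{lemma}

\begin{proof}
(i) The density of $\log\|z\|$ is $\kappa(\xi)\propto\exp(d\xi-e^{2\xi}/2)$. It is log-concave, and $\kappa'/\kappa=d-e^{2\xi}$. By Stirling's lower bound, its maximum is
\[
2(d/2)^{d/2}e^{-d/2}/\Gamma(d/2)\le\sqrt{d/\pi}.
\]
The first claims follow from $\omega(\cdot)=\E\kappa(\cdot-\log\sigma)$. The last is Ibragimov's theorem \cite{ibragimov}: the convolution of a unimodal law with a log-concave density is unimodal.

(ii) The Chernoff bound for each tail is $\exp(-\frac d2(e^s-1-s))$ with $s=\pm2b/\sqrt d$. Now use $e^s-1-s\ge\frac13\min(s^2,|s|)$.

(iii) The first claim is the Berry--Esseen theorem. Next, $\sqrt2\zeta\le b$ is equivalent to
\[
-D/\sqrt{2d}\le\tilde b:=\sqrt{d/2}\,\big(e^{b\sqrt{2/d}}-1\big).
\]
The numbers $b$ and $\tilde b$ have the same sign. If $|b|\le\sqrt{d/2}$, then $|\tilde b-b|\le b^2\sqrt{2/d}$ and $|\tilde b|\ge|b|/2$. Otherwise both have modulus at least $\sqrt{d/8}$. In either case $|\Phi(\tilde b)-\Phi(b)|=O(d^{-1/2})$.
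\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $P\ll P'$ be probability laws and $L=\log(dP/dP')$. Let $\ell$ be the log-likelihood ratio of any statistic under these two laws. Then $\E_PL_+\le\KL(P\|P')+1$, and for $b\ge0$,
\[
P\big(\mathrm{dist}(\ell,[0,L_+])>b\big)\le2e^{-b}.
\]
\end{lemma}

\begin{proof}
By a change of measure, each of $\E_Pe^{-L}$, $\E_Pe^{-\ell}$ and $\E_Pe^{\ell-L}$ is at most one. By Markov's inequality, each of $-L$, $-\ell$ and $\ell-L$ exceeds $b$ with probability at most $e^{-b}$. Both claims follow.
\end{proof}

\subsection{An Upper Bound for Arbitrary Data}

In this subsection the schedule is unimodal and $d\ge2500$. Smaller dimensions will be absorbed into the error terms.

By continuity, there is an interval of length $R/d$ that contains a mode of $\omega$ and at whose endpoints $\omega$ takes a common value $\lambda>0$. Then $\omega\ge\lambda$ inside the interval and $\omega\le\lambda$ outside it. Hence
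\begin{equation}\label{eq:dual}
d\int(\omega-\lambda)_++\lambda R=d\,Q(R),\qquad \lambda\le\sqrt{d/\pi}.
\end{equation}
Define the following weights, with $g$, $h$ and $\omega$ evaluated at $a$:
\begin{equation}\label{eq:weights}
g=\min(1,\lambda/\omega),\qquad h=1-g,\qquad \psi=gD+g',\qquad \bar\psi=\E[\psi|a]=\frac{(\min(\omega,\lambda))'}{\omega}.
\end{equation}
The last equality uses Lemma~\ref{lem:radius}(i). The function $h$ is Lipschitz with compact support, and $|h'|=|g'|\le|\E[D|a]|$ almost everywhere. Therefore
\begin{equation}\label{eq:wbounds}
\|h'\|_4+\|\psi\|_2+\|\bar\psi\|_2=O(\sqrt d),\qquad \E h=\int(\omega-\lambda)_+,\qquad \E\bar\psi_+=\lambda.
\end{equation}
The last identity holds because the unimodal function $\min(\omega,\lambda)$ has total increase $\lambda$.

Consider two data laws $p$ and $\mu$, with noisy densities $q^p_\sigma$ and $q^\mu_\sigma$. Define these functions of $(x_t,\sigma)$:
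\begin{align*}
u&=\E_p[z|x_t,\sigma]=-\sigma\nabla\log q^p_\sigma(x_t),& \ell&=\log\big(q^p_\sigma(x_t)/q^\mu_\sigma(x_t)\big),\\
v&=\E_\mu[z|x_t,\sigma]=-\sigma\nabla\log q^\mu_\sigma(x_t),& m&=\E_\mu[\|z\|^2\,|\,x_t,\sigma].
\end{align*}

\begin{lemma}\label{lem:pair}
Take expectations with $x\sim p$, and put $\eta=\E(m-d)_+$. If $\KL(p\|\mu)$ and $\eta$ are finite, then
\[
\E\|u-v\|^2\le d\int(\omega-\lambda)_++\lambda\,\KL(p\|\mu)+\E[\ell(\psi-\bar\psi)]+O(\sqrt d+\eta).
\]
\end{lemma}

\begin{proof}
For fixed $(x,\sigma)$, differentiation in $z$ gives
\begin{equation}\label{eq:deriv}
\nabla_z\ell=v-u,\qquad \dv_zv=d-\operatorname{tr}\operatorname{Cov}_\mu(z|x_t,\sigma)=d-m+\|v\|^2.
\end{equation}
We use Gaussian integration by parts, $\E\langle F,z\rangle=\E\dv_zF$, conditionally on $(x,\sigma)$. To justify it, note that Jensen's inequality gives, as in \cite{jiang},
\[
\|v\|^2\le m\le-2\log\big((2\pi\sigma^2)^{d/2}q^\mu_\sigma(x_t)\big).
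\]
The right side grows at most quadratically in $x_t$. The same holds for $p$, so all functions involved have polynomial growth in $z$. The estimates below show that each term is also integrable over $(x,\sigma)$. In particular, $\E\|u\|^2\le d$ and $\E\|v\|^2\le d+\eta$.

\emph{Step 1: splitting the loss.} Since $u=\E[z|x_t,\sigma]$, equation \eqref{eq:deriv} gives
\[
\E\langle u-v,v\rangle=\E\langle z,v\rangle-\E\|v\|^2=d-\E m.
\]
Consequently,
\begin{equation}\label{eq:split}
\E\|u-v\|^2=\E\langle u-v,z\rangle+\E(m-d)\le\E[h\langle u-v,z\rangle]+\E[g\langle u-v,z\rangle]+\eta.
\end{equation}

\emph{Step 2: the part with weight $h$.} We have $0\le h\le1$ and $\|u\|^2\le\E[\|z\|^2|x_t,\sigma]$. So
\[
\E[h\langle u,z\rangle]\le\tfrac12\E[h(\|u\|^2+\|z\|^2)]\le d\,\E h+\E|D|.
\]
Next apply integration by parts to $F=hv$, using $\nabla_za=z/\|z\|^2$:
\begin{align*}
\E[h\langle v,z\rangle]&=\E[h(d-m+\|v\|^2)]+\E\big[h'\langle v,z\rangle/\|z\|^2\big]\\
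&\ge-\eta-\sqrt{d+\eta}\;\|h'\|_4\,(\E\|z\|^{-4})^{1/4}.
\end{align*}
Since $\E\|z\|^{-4}=1/((d-2)(d-4))$, the last expression is at least $-O(\sqrt d+\eta)$. Thus
\begin{equation}\label{eq:hpart}
\E[h\langle u-v,z\rangle]\le d\int(\omega-\lambda)_++O(\sqrt d+\eta).
\end{equation}

\emph{Step 3: the part with weight $g$.} Integration by parts with $F=\ell gz$ gives
\[
\E[\ell g\|z\|^2]=\E[g\langle v-u,z\rangle]+\E[\ell(g'+gd)].
\]
After rearranging,
\begin{equation}\label{eq:gpart}
\E[g\langle u-v,z\rangle]=\E[\ell\psi]=\E[\ell\bar\psi]+\E[\ell(\psi-\bar\psi)].
\end{equation}
For each $\sigma$, apply Lemma~\ref{lem:sandwich} to the laws of $(x,x_t)$ under $p$ and $\mu$, with statistic $x_t$. Here $L=\log\frac{dp}{d\mu}(x)$. We obtain $\ell=\ell_0+\ell_1$ with $0\le\ell_0\le L_+$ and $\|\ell_1\|_2=O(1)$. The variable $L$ is independent of $(\sigma,z)$. Hence $\ell\psi$ and $\ell\bar\psi$ are integrable, and by \eqref{eq:dual} and \eqref{eq:wbounds},
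\begin{equation}\label{eq:budget}
\E[\ell\bar\psi]\le\E L_+\,\E\bar\psi_++\|\ell_1\|_2\|\bar\psi\|_2\le\lambda\,\KL(p\|\mu)+O(\sqrt d).
\end{equation}
Substituting \eqref{eq:hpart}, \eqref{eq:gpart} and \eqref{eq:budget} into \eqref{eq:split} completes the proof.
\end{proof}

At a single noise level, $a$ determines $\|z\|$, and so $\psi=\bar\psi$. For other schedules we need one more estimate. It says that changing $\sigma$ within the uncertainty left by $a$ changes $\ell$ by only $O(1)$.

\begin{lemma}\label{lem:levels}
Let $I(x;c)<\infty$, and put $\ell_\tau=\log\big(q_\tau(x_t|c)/q_\tau(x_t)\big)$, where $q_\tau$ denotes densities at level $\tau$ and still $x_t=x+\sigma z$. Then $|\E[\ell_\sigma(\psi-\bar\psi)]|=O(\sqrt d)$.
\end{lemma}

\begin{proof}
Estimate the level from the radius by setting
\[
\log\hat\sigma=d^{-1/2}\big\lfloor\sqrt d\,(a-\tfrac12\log d)\big\rfloor=d^{-1/2}\big\lfloor\sqrt d\log\sigma+\zeta\big\rfloor .
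\]
We claim that $\|\ell_\sigma-\ell_{\hat\sigma}\|_2=O(1)$. Condition on $\sigma$. The possible values of $\hat\sigma$ are $\tau=\sigma e^{\delta}$ with $\delta=b/\sqrt d$, where $b$ ranges over a translate of $\mathbb Z$. The event $\hat\sigma=\tau$ is the event $b\le\zeta<b+1$. By Lemma~\ref{lem:radius}(ii), its probability is $O(e^{-|b|/3})$.

Fix such a $\tau$. The log-likelihood ratio between the laws of $(x,c,x_t)$ at levels $\sigma$ and $\tau$ is
\[
L_\tau=\tfrac d2(e^{-2\delta}-1+2\delta)-\tfrac12(e^{-2\delta}-1)D .
\]
Thus $\|L_\tau\|_4=O\big((1+b^2)e^{2|b|/\sqrt d}\big)$. Moreover,
\[
\ell_\sigma-\ell_\tau=\log\frac{q_\sigma(x_t|c)}{q_\tau(x_t|c)}-\log\frac{q_\sigma(x_t)}{q_\tau(x_t)}.
\]
The two terms are the log-likelihood ratios of the statistics $(x_t,c)$ and $x_t$. Lemma~\ref{lem:sandwich} gives $\|\ell_\sigma-\ell_\tau\|_4\le2\|L_\tau\|_4+O(1)$. By the Cauchy--Schwarz inequality and $d\ge2500$,
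\begin{align*}
\E[(\ell_\sigma-\ell_{\hat\sigma})^2|\sigma]&\le\sum_\tau\|\ell_\sigma-\ell_\tau\|_4^2\;\Prob(\hat\sigma=\tau|\sigma)^{1/2}\\
&=O\Big(\sum_b(1+b^2)^2e^{4|b|/50-|b|/6}\Big)=O(1).
\end{align*}
This proves the claim.

The product $\ell_\sigma(\psi-\bar\psi)$ is integrable, as in Step 3 above. By the claim, so is $\ell_{\hat\sigma}(\psi-\bar\psi)$. Now $x_t=x+e^az/\|z\|$, so $\ell_{\hat\sigma}$ is a function of $a$ and the triple $(x,c,z/\|z\|)$. This triple is independent of $(\sigma,a)$, and $\psi$ is a function of $(\sigma,a)$. Hence $\E[\ell_{\hat\sigma}(\psi-\bar\psi)]=0$. It follows that
\[
|\E[\ell_\sigma(\psi-\bar\psi)]|\le\|\ell_\sigma-\ell_{\hat\sigma}\|_2\,\|\psi-\bar\psi\|_2=O(\sqrt d).\qedhere
\]
\end{proof}

\subsection{The Score Norm of Random Points}

In this subsection the schedule and the dimension are arbitrary.

\begin{lemma}\label{lem:points}
Fix $r>0$ and set $\rho=(2\pi er^2/d)^{-d/2}$. Let $p_n$ be the uniform law on $n$ independent uniform points in a cube of volume $n/\rho$. Then $N(r)=\lim_{n\to\infty}\E\,C_2(p_n)$ exists, and
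\[
N(r)=d\,\Prob(\sigma\|z\|\le r)+O(\sqrt d).
\]
\end{lemma}

\begin{proof}
Since $0\le C_2\le d$, dominated convergence lets us assume that $\sigma$ is fixed.

\emph{Step 1: the limit.} Call the points $x^{(1)},\dots,x^{(n)}$. By symmetry we may take $x=x^{(1)}$. Put $T=\|z\|^2/2$ and $z_j=(x_t-x^{(j)})/\sigma$ for $j\ge2$. The posterior mean of the noise is
\[
u=\frac{ze^{-T}+V}{e^{-T}+W},\qquad W=\sum_{j\ge2}e^{-\|z_j\|^2/2},\qquad V=\sum_{j\ge2}z_je^{-\|z_j\|^2/2},
\]
and $\E\,C_2(p_n)=\E\|u\|^2=\E\langle u,z\rangle$.

Given $(x,z)$, the $z_j$ are independent and uniform in a cube of volume $n/(\rho\sigma^d)$. This cube contains any fixed ball with probability tending to one. On each fixed ball, the $z_j$ therefore converge in law to a Poisson process of intensity $\rho\sigma^d$, independent of $z$. The expected absolute contribution to $W$ and $V$ from outside the ball tends to zero as its radius grows, uniformly in $n$. So $(z,W,V)$ converges in law to its Poisson counterpart, which we denote by the same letters.

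The bound $\E\langle u,z\rangle^2\le\E\|z\|^4$ gives uniform integrability, so the expectations converge. In the limit $(W,V)$ and $(W,-V)$ have the same law, and the term containing $V$ has mean zero. Thus
\begin{equation}\label{eq:poisson}
N(r)=\E\frac{2T}{1+e^TW},\qquad \E W=\rho(2\pi\sigma^2)^{d/2}=e^{-\beta},\qquad \beta:=\frac d2+d\log\frac r{\sigma\sqrt d}.
\end{equation}

Let $f$ be the density of $T$, and let $S(s)=\Prob(T>s)$. Since $(2sf(s))'=(d-2s)f(s)$, for $s>0$ we have
\begin{equation}\label{eq:gamma}
2sf(s)=\E[(2T-d)\mathbf 1_{T>s}]\le\sqrt{2d\,S(s)}.
\end{equation}

\emph{Step 2: the lower estimate.} Apply Jensen's inequality in $W$, and then \eqref{eq:gamma}:
\[
N(r)\ge\E\frac{2T}{1+e^{T-\beta}}\ge\E[2T(1-e^{T-\beta})\mathbf 1_{T\le\beta}]\ge\E[2T\mathbf 1_{T\le\beta}]-\sqrt{2d}.
\]

\emph{Step 3: the upper estimate.} The numbers $s_j=\|z_j\|^2/2$ form a Poisson process with intensity $\Lambda(ds')=e^{s'-\beta}f(s')\,ds'$. For $s>0$ put $W_s=\sum_{s_j>s}e^{s-s_j}$. Then $W_s\le e^sW$ and $\E W_s=e^{s-\beta}S(s)$.

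The Mecke equation \cite[Theorem 4.1]{last} states that a Poisson process $\Pi$ of intensity $\Lambda$ satisfies $\E\sum_{y\in\Pi}F(y,\Pi)=\int\E F(y,\Pi+\delta_y)\,\Lambda(dy)$ for measurable $F\ge0$. It gives
\[
1\ge\E\sum_{s_j>s}\frac{e^{s-s_j}}{W_s}=\int_s^\infty\E\frac{e^{s-s'}}{e^{s-s'}+W_s}\,\Lambda(ds')\ge\E W_s\cdot\E\frac1{1+W_s}.
\]
Therefore
\[
\E\frac1{1+e^sW}\le\min\Big(1,\frac{e^{\beta-s}}{S(s)}\Big)\le\frac{e^{(\beta-s)/2}}{\sqrt{S(s)}}.
\]
Use this in \eqref{eq:poisson} on the event $T>\beta$. By \eqref{eq:gamma}, the factor $\sqrt{S(s)}$ cancels, and
\[
N(r)\le\E[2T\mathbf 1_{T\le\beta}]+\sqrt{2d}\int_\beta^\infty e^{(\beta-s)/2}ds=\E[2T\mathbf 1_{T\le\beta}]+2\sqrt{2d}.
\]

\emph{Step 4: returning to the radius.} As $\E|2T-d|\le\sqrt{2d}$, we have shown that $N(r)=d\,\Prob(T\le\beta)+O(\sqrt d)$. Put $b=\sqrt{2d}\log(r/(\sigma\sqrt d))$. The event $T\le\beta$ is the event $-D/\sqrt{2d}\le b$, and the event $\sigma\|z\|\le r$ is the event $\sqrt2\zeta\le b$. By Lemma~\ref{lem:radius}(iii), their probabilities differ by $O(d^{-1/2})$.
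\end{proof}

\subsection{Completing the Proofs}

\noindent\textbf{Theorem \ref{thm:main}.} \emph{For a unimodal schedule, $B^*(R)=d\,Q(R)+O(\sqrt d)$. A balanced labeling of a finite set attains the lower bound for every schedule.}

\begin{proof}
\emph{Upper bound.} If $d<2500$, then $B(c)\le d\le50\sqrt d$. Otherwise apply Lemma~\ref{lem:pair} with $p$ the law of $x$ given $c$ and $\mu$ the marginal law of $x$, and average over $c$. By \eqref{eq:B}, the left side averages to $B(c)$. The divergence averages to $I(x;c)\le R$. By Jensen's inequality, $\eta$ averages to at most $\E|D|\le\sqrt{2d}$. In particular, the hypotheses of the lemma hold for almost every $c$. Lemma~\ref{lem:levels} bounds the remaining term. With \eqref{eq:dual}, we get
\[
B(c)\le d\int(\omega-\lambda)_++\lambda R+O(\sqrt d)=d\,Q(R)+O(\sqrt d).
\]

\emph{Lower bound.} Let $K=\lfloor e^R\rfloor$, and take $r$ and $\rho$ as in Lemma~\ref{lem:points}. Draw $K$ independent groups of $n$ independent uniform points in one cube of volume $n/\rho$. The points are almost surely distinct. Let $x$ be uniform on them, and let $c$ be its group. Then $I(x;c)=\log K\le R$.

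Each group has $\rho$ points per unit volume. The union has $K\rho$, which corresponds to the radius $rK^{-1/d}$. By Lemma~\ref{lem:points},
\begin{equation}\label{eq:gain}
\lim_{n\to\infty}\E B(c)=N(r)-N(rK^{-1/d})=d\,\Prob\big(rK^{-1/d}<\sigma\|z\|\le r\big)+O(\sqrt d).
\end{equation}
Optimize $r$, take $n$ large, and choose a realization of the points whose bias is at least the mean. It satisfies $B(c)\ge d\,Q(\log K)-O(\sqrt d)$. Finally, $R-\log K\le\log2$ and $\omega\le\sqrt{d/\pi}$, so $d\,Q(\log K)\ge d\,Q(R)-O(\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erf}]
Adding an independent variable does not increase the uniform distance between distribution functions. By Lemma~\ref{lem:radius}(iii), the distribution function of $a$ is therefore within $O(d^{-1/2})$ of a normal one with variance $\gamma^2+1/(2d)$. The largest mass of this normal law on an interval of length $R/d$ is $\erf\big(R/(2\sqrt{d+2\gamma^2d^2})\big)$. This proves the formula. Inequality \eqref{eq:linear} follows from $\erf(b)\le2b/\sqrt\pi$.

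For the last claim, let $k=\lceil d^{1/4}\rceil$. By \eqref{eq:gain} with $K^k$ in place of $K$, some $r$ satisfies
\[
\sum_{j=0}^{k-1}\big[N(rK^{-j/d})-N(rK^{-(j+1)/d})\big]\ge d\,\erf\Big(\frac{k\log K}{2\sqrt d}\Big)-O(\sqrt d).
\]
One summand is at least $1/k$ times the right side, which is $(1-o(1))\sqrt{d/\pi}\log K$. By the first equality in \eqref{eq:gain}, that summand is the limiting mean bias of a $K$-valued condition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Theorem~\ref{thm:known} gives
\[
\LE(\theta,c)-\LE(\theta',c')\le B(c)-B(c')\le B^*(R).
\]
For the converse, take the example of Theorem~\ref{thm:main}. Let $c'$ be constant and let $s_{\theta'}$ be the exact unconditional score. With $\epsilon=1/d$, let
\[
s_\theta=(1-\epsilon)\nabla\log q(x_t)+\epsilon\nabla\log q(x_t|c).
\]
Then $\LE(\theta,c)=(1-\epsilon)^2B(c)\ge B(c)-2$. By Theorem~\ref{thm:known},
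\[
\LD(\theta,c)-\LD(\theta',c')=\big((1-\epsilon)^2-1\big)B(c)\le0.\qedhere
\]
\end{proof}

\noindent\textbf{Theorem \ref{thm:data}.} \emph{At a single noise level, every pair with $\KL(p\|\mu)\le R$ satisfies \eqref{eq:dataup}, and some such pair satisfies \eqref{eq:datalow}.}

\begin{proof}
\emph{Upper bound.} In the notation of Lemma~\ref{lem:pair}, $\LE(p)=\E\|u-v\|^2$. We first bound $\eta$. Data processing gives $\KL(q_\sigma^p\|q_\sigma^\mu)\le R$. For $0<\alpha\le1/4$, the Donsker--Varadhan inequality, Jensen's inequality and the chi-square moment generating function give
\[
\alpha\eta\le R+\log\E_\mu e^{\alpha(m-d)_+}\le R+\log\big(1+\E e^{-\alpha D}\big)\le R+\log2+2d\alpha^2.
\]
Taking $\alpha=\min(1/4,\sqrt{(R+1)/d})$ yields $\eta=O(\sqrt{d(R+1)}+R)$.

If $d<2500$, the bound $\E\|u-v\|^2\le4d+2\eta$ suffices. Otherwise Lemma~\ref{lem:pair} applies with $\psi=\bar\psi$. With \eqref{eq:dual}, it gives $\LE(p)\le d\,Q(R)+O(\sqrt d+\eta)$. The proof of Corollary~\ref{cor:erf} shows that $d\,Q(R)=d\,\erf(R/(2\sqrt d))+O(\sqrt d)$.

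\emph{Lower bound.} Start from the finite labeled set of Theorem~\ref{thm:main}, with labels modulo $K$ and bias $B$. Make $K$ copies, indexed by $k=0,\dots,K-1$. Translate copy $k$ by $kM$ along the first axis, and add $k$ to its labels. For large $M$ the copies are disjoint. Let $\mu$ be uniform on their union, and let $p_j$ be uniform on the points with label $j$. Then $\KL(p_j\|\mu)=\log K\le R$.

Let $M\to\infty$. For a fixed source point and fixed noise, the posterior mass of the other copies tends to zero, under both $p_j$ and $\mu$. Since $p_j\le K\mu$, we have
\[
\E_{p_j}\|u\|^4\le\E\|z\|^4,\qquad \E_{p_j}\|v\|^4\le K\,\E\|z\|^4,
\]
so $\|u-v\|^2$ is uniformly integrable. Each original class occurs in $p_j$ exactly once. Hence $\LE(p_j)\to B$ for every $j$.

Fix $M$ so that $\LE(p_j)\ge B-1$ for all $j$. The loss $\LD(p)$ is linear in $p$, and $\mu=\frac1K\sum_jp_j$. So some $j$ satisfies $\LD(p_j)\le\LD(\mu)$. This $p_j$ satisfies \eqref{eq:datalow}.
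\end{proof}

\end{document}
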